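\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\Sph}{\mathbb{S}}
\newcommand{\xx}{\mathbf{x}}
\newcommand{\yy}{\mathbf{y}}
\newcommand{\zz}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Semialgebraic Craig Interpolants for Sets with Disjoint Homogenizations: A Short Proof by Spherical Caps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Semialgebraic Craig Interpolants by Spherical Caps}
\institute{}
\maketitle

\begin{abstract}
Craig interpolants explain the inconsistency of two formulas in terms of their shared variables.
Wu, Wang, Xia, Li, Zhan and Gan proved that two polynomial formulas over possibly unbounded domains have an interpolant $h_1(\xx)+\sqrt{1+\|\xx\|^2}\,h_2(\xx)>0$, with $h_1,h_2$ polynomials, provided that the closures of their projections onto the shared variables have disjoint homogenizations.
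Their proof rests on Putinar's Positivstellensatz, and the standard alternative rests on the Weierstrass approximation theorem.
We prove the same theorem in a few lines and use neither.
We cover one homogenized set by finitely many spherical caps and add up high powers of the affine functions that define the caps.
The only tool is compactness, and the interpolant is given by a single formula.

\keywords{Craig interpolation \and Semialgebraic sets \and Homogenization \and Spherical caps \and Sums of powers}
\end{abstract}

\section{Introduction}\label{sec:intro}

\paragraph{Background.}
A Craig interpolant of two inconsistent formulas $\phi$ and $\psi$ is a consequence of $\phi$ that contradicts $\psi$ and mentions only the symbols they share.
Verification tools use interpolants to summarize one part of a system when reasoning about another~\cite{mcmillan}.
For formulas built from polynomial inequalities, one looks for a function of the shared variables that is positive where $\phi$ holds and negative where $\psi$ holds.
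The existence of such a function is a separation problem for semialgebraic sets.

In~\cite{gan}, Gan et al.\ solved this problem under the Archimedean condition, which forces all variables to be bounded.
They separate two basic semialgebraic sets by Putinar's Positivstellensatz~\cite{putinar}.
They then pass to finite unions, one side at a time, merging separators with a sum of even powers.

In~\cite{wu}, Wu et al.\ allowed unbounded domains by mapping $\RR^r$ into the unit sphere of $\RR^{r+1}$.
Their main theorem \cite[Thm.~3]{wu} gives a separating function $h_1+\sqrt{1+\|\xx\|^2}\,h_2$, with $h_1,h_2$ polynomials, whenever the closed projections of the two formulas have disjoint homogenizations.
The proof runs the argument of~\cite{gan} on the sphere.
It invokes the Positivstellensatz for each pair of basic pieces and then performs two rounds of merging.

In~\cite{korda}, Korda et al.\ separated compact sets by approximating a rescaled distance function with a polynomial.
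Carried out on the sphere, this is the shortest derivation of the theorem of Wu et al.\ that we know from the literature.
However, it leaves the construction of the polynomial to the theorem of Weierstrass or of Jackson, and separation is the heart of such theorems.
For instance, the main lemma in the elementary proof of the Stone--Weierstrass theorem by Brosowski and Deutsch~\cite{bd} separates two disjoint closed sets.
Even for polynomials on a sphere, its proof takes a finite covering, upper and lower estimates for auxiliary functions $(1-p^n)^{k^n}$, and an estimate for a product.

In~\cite[Prop.~2.5]{ab}, Averkov and Br\"ocker separated a compact \emph{basic} closed set from a disjoint closed semialgebraic set by a sum of even powers of its shifted defining polynomials.
They remark that the statement extends to sets that are not basic, and that it also follows from the Stone--Weierstrass theorem.
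Their construction and the merging step of~\cite{gan} are the closest in technique to what follows.

\paragraph{Contributions.}
We give a direct proof of \cite[Thm.~3]{wu} under its original hypothesis of disjoint homogenizations.
Writing $w(\xx)=\sqrt{1+\|\xx\|^2}$, we show that one can take
\[
 h(\xx)=\sum_{i=1}^m\bigl(w(\xx)+\ip{\va_i}{(1,\xx)}\bigr)^N-\bigl(\lambda\,w(\xx)\bigr)^N
\]
for suitable unit vectors $\va_i$, a constant $\lambda$ and an integer $N$.
The proof consists of one finite covering and one inequality, $mc^N<\lambda^N$, for a constant $0\le c<\lambda$.
It needs no Positivstellensatz and no approximation theorem, and it treats basic sets, unions and projections alike.

The ingredients are old.
The passage to the sphere is that of~\cite{wu}.
Replacing a maximum by a sum of high powers is a classical device, used for convex bodies in~\cite{hammer} and for separation in~\cite{ab,gan}.
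On the circle, our summands are the de la Vall\'ee Poussin kernels $(1+\cos\theta)^N$.
What we add is the observation that one use of this device, applied to caps instead of defining polynomials or previously constructed separators, proves the whole theorem.

\paragraph{Organization.}
Sect.~\ref{sec:prel} sets up the problem, and Sect.~\ref{sec:exist} contains the entire proof of the main theorem.
The next two sections are supplements.
Sect.~\ref{sec:sos} recovers the sum-of-squares certificates of~\cite{wu}, and Sect.~\ref{sec:cover} gives a degree bound and an example.
Sect.~\ref{sec:con} concludes.
The supplementary statements are proved in Appx.~\ref{app}.

\section{Preliminaries}\label{sec:prel}

Throughout, $\xx=(x_1,\dots,x_r)$, and $\Sph$ is the unit sphere of $\RR^{r+1}$, with coordinates $(x_0,\xx)$.
We write $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ for the Euclidean inner product and norm, and $\cl$ for closure.

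\subsection{Homogenization}

Define
\[
 w(\xx):=\sqrt{1+\|\xx\|^2},\qquad \pi(\xx):=\frac{(1,\xx)}{w(\xx)}\in\Sph .
\]
A polynomial $p\in\RR[\xx]$ of degree $d$ has the homogenization $\tilde p(x_0,\xx):=x_0^d\,p(\xx/x_0)$.
Given a closed semialgebraic set with a finite description $T=\bigcup_i\bigcap_j\{\xx\mid p_{ij}(\xx)\ge0\}$, its homogenization in the sense of~\cite{wu} is
\[
 \tilde T:=\bigcup_i\,\{(x_0,\xx)\in\Sph\mid x_0\ge0\text{ and }\tilde p_{ij}(x_0,\xx)\ge0\text{ for all }j\}.
\]
This set may depend on the description.
Our results hold for every choice.

\begin{property}\label{prop:hom}
The set $\tilde T$ is compact and contains $\pi(T)$.
\end{property}
\begin{proof}
It is a finite union of closed subsets of $\Sph$.
The first coordinate of $\pi(\xx)$ is positive, and $\tilde p(\pi(\xx))=p(\xx)/w(\xx)^d$ has the sign of $p(\xx)$.
\qed
\end{proof}

\subsection{Problem Description}

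\begin{problem}\label{problem}
Let $\phi(\xx,\yy)$ and $\psi(\xx,\zz)$ be finite disjunctions of finite conjunctions of non-strict polynomial inequalities over $\RR$.
Find a function
\begin{equation}\label{eq:form}
 h(\xx)=h_1(\xx)+w(\xx)\,h_2(\xx),\qquad h_1,h_2\in\RR[\xx],
\end{equation}
such that $\phi(\xx,\yy)\models h(\xx)>0$ and $\psi(\xx,\zz)\models h(\xx)<0$.
\end{problem}

Following~\cite{wu}, we then call $h(\xx)>0$ a \emph{semialgebraic interpolant}.
Since $w^2=1+\|\xx\|^2$, every polynomial in $\xx$ and $w(\xx)$ has the form~\eqref{eq:form}.

\section{Existence of Interpolant}\label{sec:exist}

We first separate two subsets of $\RR^r$.
No description of these sets is used, so unshared variables will require no further argument.

\subsection{Interpolant between $\phi(\xx)$ and $\psi(\xx)$}

\begin{theorem}\label{thm:sep}
Let $A_1,A_2\subseteq\RR^r$, and suppose that $\pi(A_1)\subseteq K_1$ and $\pi(A_2)\subseteq K_2$ for disjoint compact sets $K_1,K_2\subseteq\Sph$.
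Then there are points $\va_1,\dots,\va_m\in K_1$, a number $\lambda\in(0,2)$ and an integer $N\ge1$ such that
\begin{equation}\label{eq:h}
 h(\xx):=\sum_{i=1}^m\bigl(w(\xx)+\ip{\va_i}{(1,\xx)}\bigr)^N-\bigl(\lambda\,w(\xx)\bigr)^N
\end{equation}
is positive on $A_1$ and negative on $A_2$.
This function has the form~\eqref{eq:form}.
\end{theorem}

\begin{proof}
For $\va,\uu\in\Sph$, the number $1+\ip{\va}{\uu}$ lies in $[0,2]$ and equals $2$ exactly when $\uu=\va$.
As $K_1$ and $K_2$ are compact and disjoint, there is $c\in[0,2)$ with
\[
 1+\ip{\va}{\uu}\le c\qquad\text{for all }\va\in K_1,\ \uu\in K_2 .
\]
Fix $\lambda\in(c,2)$.
The open cap $\{\uu\in\Sph\mid 1+\ip{\va}{\uu}>\lambda\}$ contains its center $\va$, so finitely many such caps, with centers $\va_1,\dots,\va_m\in K_1$, cover $K_1$.
Choose $N\ge1$ with $mc^N<\lambda^N$.

The function~\eqref{eq:h} is a polynomial in $\xx$ and $w(\xx)$, so it has the form~\eqref{eq:form}.
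With $\uu=\pi(\xx)$,
\[
 \frac{h(\xx)}{w(\xx)^N}=\sum_{i=1}^m\bigl(1+\ip{\va_i}{\uu}\bigr)^N-\lambda^N .
\]
If $\xx\in A_1$, then $\uu$ lies in one of the caps.
One summand exceeds $\lambda^N$ and the others are nonnegative, so $h(\xx)>0$.
If $\xx\in A_2$, then $\uu\in K_2$ and the sum is at most $mc^N<\lambda^N$, so $h(\xx)<0$.
\qed
\end{proof}

Empty sets are allowed: any $c\in[0,2)$ will then do, and $m=0$ if $K_1=\emptyset$.
If $T_1,T_2$ are closed semialgebraic sets with $\tilde T_1\cap\tilde T_2=\emptyset$, then Property~\ref{prop:hom} lets us take $A_i=T_i$ and $K_i=\tilde T_i$.
This gives \cite[Thm.~2]{wu}, the case without unshared variables.

\begin{remark}
An approximation theorem controls the \emph{values} of a polynomial, whereas an interpolant needs only the right \emph{signs}.
Our summands may be arbitrarily large on $K_1$, and the caps may overlap in any way.
This is why no normalization, cutoff function or error estimate appears.
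\end{remark}

\subsection{Interpolant between $\phi(\xx,\yy)$ and $\psi(\xx,\zz)$}

For $\phi$ and $\psi$ as in Problem~\ref{problem}, consider the projections
\[
 P_\phi:=\{\xx\mid\exists\yy.\ \phi(\xx,\yy)\},\qquad
 P_\psi:=\{\xx\mid\exists\zz.\ \psi(\xx,\zz)\}.
\]
The main theorem of Wu et al.\ now follows.

\begin{theorem}[{\cite[Thm.~3]{wu}}]\label{thm:main}
Put $T_1=\cl(P_\phi)$ and $T_2=\cl(P_\psi)$.
If $\tilde T_1\cap\tilde T_2=\emptyset$, then some function $h$ of the form~\eqref{eq:form} is positive on $P_\phi$ and negative on $P_\psi$.
Thus $h(\xx)>0$ is a semialgebraic interpolant of $\phi$ and $\psi$.
\end{theorem}

\begin{proof}
By Property~\ref{prop:hom}, the sets $\tilde T_1$ and $\tilde T_2$ are compact and contain $\pi(P_\phi)$ and $\pi(P_\psi)$, respectively.
Apply Thm.~\ref{thm:sep}.
\qed
\end{proof}

\begin{remark}
The notation $\tilde T_i$ in the hypothesis presupposes a description of $T_i$ by non-strict inequalities.
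One exists by the Tarski--Seidenberg and finiteness theorems \cite[Sects.~2.2 and~2.7]{bcr}.
These theorems serve only to phrase the hypothesis as in~\cite{wu}.
Thm.~\ref{thm:sep} gives the same conclusion from the condition $\cl(\pi(P_\phi))\cap\cl(\pi(P_\psi))=\emptyset$, which follows from that hypothesis and involves no description.
\end{remark}

\section{Sum-of-Squares Formulation}\label{sec:sos}

Wu et al.\ derive sum-of-squares certificates from their existence theorem.
We record this consequence to show that it applies to the function~\eqref{eq:h}.
The derivation is essentially theirs and does use the Positivstellensatz; we claim no simplification of this step.

The \emph{quadratic module} generated by polynomials $q_1,\dots,q_k$ consists of all $\sigma_0+\sum_i\sigma_iq_i$ in which every $\sigma_i$ is a sum of squares of polynomials.
A set $S$ described by a conjunction of non-strict polynomial inequalities is \emph{closed at $\infty$} if the points with $x_0>0$ are dense in $\tilde S$.

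Let $\phi=\bigwedge_i f_i(\xx,\yy)\ge0$ and $\psi=\bigwedge_j g_j(\xx,\zz)\ge0$ have solution sets $S_\phi$ and $S_\psi$, and let $v$ be a new variable.
Let $\mathcal M_\phi\subseteq\RR[x_0,\xx,\yy,v]$ be the quadratic module generated by the $\tilde f_i$ together with
\[
 x_0,\quad v,\quad \pm\bigl(x_0^2+\|\xx\|^2+\|\yy\|^2+v^2-1\bigr),\quad \pm\bigl(x_0^2+\|\xx\|^2-v^2\bigr).
\]
Define $\mathcal M_\psi$ in the same way from the $\tilde g_j$ and $\zz$.

\begin{corollary}[{\cite[Thm.~6]{wu}}]\label{cor:sos}
Suppose that these conjunctions satisfy the hypothesis of Thm.~\ref{thm:main}, and that $S_\phi$ and $S_\psi$ are closed at $\infty$.
Let $h=h_1+wh_2$ be given by that theorem, and let $\tilde l(x_0,\xx,v)$ be the homogenization of $l(\xx,v):=h_1(\xx)+v\,h_2(\xx)$.
Then $\tilde l+\epsilon\in\mathcal M_\phi$ and $-\tilde l+\epsilon\in\mathcal M_\psi$ for every $\epsilon>0$.
\end{corollary}

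\section{Constructing Interpolant via Covering}\label{sec:cover}

Counting the caps makes the parameters of~\eqref{eq:h} explicit.

\begin{proposition}\label{prop:degree}
In Thm.~\ref{thm:sep}, let $K_1$ and $K_2$ be nonempty and at Euclidean distance $\delta$.
Then one can take
\[
 \lambda=2-\frac{\delta^2}{8},\qquad
 m\le\Bigl(1+\frac4\delta\Bigr)^{r+1},\qquad
 N=\Bigl\lceil\frac{16(r+1)}{3\delta^2}\ln\Bigl(1+\frac4\delta\Bigr)\Bigr\rceil ,
\]
and $h=h_1+wh_2$ with $\deg h_1\le N$ and $\deg h_2\le N-1$.
\end{proposition}

This bound is not optimal in $\delta$.
For fixed $r$, Jackson's theorem, used as in~\cite{korda}, gives a separator of degree $O(1/\delta)$.

The following example has an interpolant of the shape~\eqref{eq:h} with a single cap.
A standard parity argument shows that the square root cannot be avoided.

\begin{example}
Let $r=2$ and
\[
 \phi:=\ x_2\ge0\,\wedge\,x_2^2-3x_1^2-3\ge0,\qquad
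 \psi:=\ -x_2\ge0\,\vee\,1+x_1^2-3x_2^2\ge0 .
\]
Within the hemisphere $x_0\ge0$, the homogenized sets are given by $x_2\ge\sqrt3/2$ and $x_2\le1/2$, so they are disjoint.
Taking $m=N=1$, $\va_1=(0,0,1)$ and $\lambda=7/4$ in~\eqref{eq:h} gives the interpolant
\[
 x_2-\tfrac34\sqrt{1+x_1^2+x_2^2}>0 .
\]
Suppose that a polynomial were positive on $P_\phi$ and negative on $P_\psi$, and let $q\ne0$ be its homogeneous part of highest degree.
Put $C=\{x_2>\sqrt3\,|x_1|\}$ and $D=\{|x_1|>\sqrt3\,|x_2|\}$.
Going to infinity along rays shows that $q\ge0$ on $C$, and that $q\le0$ on $-C$ and on $D=-D$.
Hence $q$ vanishes on $C$ if its degree is even, and on $D$ if its degree is odd.
Both sets are open and nonempty, which contradicts $q\ne0$.
\end{example}

\section{Conclusions and Future Work}\label{sec:con}

When the closed projections of two polynomial formulas have disjoint homogenizations, a finite covering by caps and a sum of powers yield a semialgebraic interpolant.
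The Positivstellensatz enters only if one also wants a sum-of-squares certificate.
Our bound on the number of caps is exponential in the number of shared variables, so we do not propose the construction as a replacement for the semidefinite programs of~\cite{wu}.
It would be interesting to know whether~\eqref{eq:h}, with a few adaptively chosen centers, is a useful template in practice.

\appendix
\section{Omitted Proofs}\label{app}

\subsubsection{Proof of Cor.~\ref{cor:sos}}
\begin{proof}
We use Putinar's theorem~\cite{putinar} in the following form.
Suppose that a finitely generated quadratic module in $\RR[t_1,\dots,t_n]$ contains $1-\sum_i t_i^2$.
Then it contains every polynomial that is strictly positive on the set where all its generators are nonnegative.
The module $\mathcal M_\phi$ meets this assumption, so it suffices to show that $\tilde l\ge0$ wherever its generators are nonnegative.

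The function $G(x_0,\xx,\yy):=\tilde l\bigl(x_0,\xx,\sqrt{x_0^2+\|\xx\|^2}\bigr)$ is continuous and positively homogeneous of degree $d=\deg l$.
At a point of $\tilde S_\phi$ with $x_0>0$ we have $(\xx/x_0,\yy/x_0)\in S_\phi$, and so $G=x_0^d\,h(\xx/x_0)>0$.
Closedness at $\infty$ gives $G\ge0$ on $\tilde S_\phi$.

Now let all generators be nonnegative at $(x_0,\xx,\yy,v)$.
Then $v=\sqrt{x_0^2+\|\xx\|^2}$, and $(x_0,\xx,\yy)\ne\mathbf 0$ because $(x_0,\xx,\yy,v)$ is a unit vector.
Hence $(x_0,\xx,\yy)$ is a positive multiple of a point of $\tilde S_\phi$, and $\tilde l(x_0,\xx,v)=G(x_0,\xx,\yy)\ge0$.
The same argument applies to $-\tilde l$ and $\mathcal M_\psi$.
\qed
\end{proof}

\subsubsection{Proof of Prop.~\ref{prop:degree}}
\begin{proof}
On $\Sph$ we have $1+\ip{\va}{\uu}=2-\|\va-\uu\|^2/2$.
In the proof of Thm.~\ref{thm:sep} we may therefore take $c=2-\delta^2/2$ and $\lambda=2-\delta^2/8$.
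The cap with center $\va$ then consists of the points of $\Sph$ at distance less than $\delta/2$ from $\va$.

Suppose that $m$ points of $K_1$ have pairwise distances at least $\delta/2$.
The open balls of radius $\delta/4$ around them in $\RR^{r+1}$ are disjoint and lie in the ball of radius $1+\delta/4$ around the origin.
Comparing volumes gives $m\le(1+4/\delta)^{r+1}$.
Choose such points $\va_1,\dots,\va_m$ with $m$ as large as possible.
By maximality, their caps cover $K_1$.
Moreover,
\[
 0\le\frac c\lambda=1-\frac{3\delta^2}{8\lambda}<1-\frac{3\delta^2}{16}\le e^{-3\delta^2/16},
\]
so the stated $N$ satisfies $mc^N<\lambda^N$.

Finally, \eqref{eq:h} has total degree at most $N$ in $\xx$ and $w$.
Replacing $w^2$ by $1+\|\xx\|^2$ does not raise this degree, which gives the bounds on $\deg h_1$ and $\deg h_2$.
\qed
\end{proof}

\end{document}
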